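# Wide Trained Networks Can Be Certified Robust up to Radius $d^{-1/4}$ and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying the robustness of a neural network is NP-hard in the worst case, but this leaves open what can be certified for the networks that training produces. We answer this question for polynomially wide networks of any fixed depth, with a smooth activation, trained by gradient descent on unit inputs in $\mathbb R^d$. With a small output scale and simple labels, these networks are robust up to radius $1/\mathrm{polylog}(d)$. We give a polynomial-time algorithm that certifies radius essentially $d^{-1/4}$ from the trained and initial weights. It propagates linear images of nuclear-norm balls through the layers. We then prove that the exponent $1/4$ is optimal under the hypergraph planted clique conjecture.

## 1 Introduction

A robustness certificate proves that no small perturbation of an input changes a network's prediction. The radii that efficient methods certify are often far smaller than the radii at which attacks succeed (Salman et al., 2019). One possible explanation is that current methods are weak.

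A second explanation is that trained networks are robust for reasons that no efficient algorithm can verify. Worst-case hardness (Katz et al., 2017) cannot decide between the two, because its instances are built by hand. Deciding requires matching upper and lower bounds for networks obtained by ordinary training.

We prove such bounds for wide networks, and find that both explanations have a role. We consider $H$ hidden layers of width $m=\mathrm{poly}(d)$, all trained by gradient descent from a Gaussian initialization. For a small output scale and labels of bounded kernel norm, our results at points with constant margin are as follows.

- As a warm-up, we show that the trained network is robust up to radius $1/\mathrm{polylog}(d)$.
- Our main result is a deterministic polynomial-time certifier that works at every fixed depth. At width $m=d^\mu$ it certifies radius $d^{-1/4}$ if $\mu$ is an integer, and at least $d^{-1/4-1/(2\mu)}$ in general.
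- For every $\delta>0$ and all sufficiently large polynomial widths, no polynomial-time algorithm certifies radius $d^{-1/4+\delta}$ with non-vanishing probability, unless the hypergraph planted clique conjecture fails.

In both bounds the certifier receives the initial weights along with the trained ones. It must be sound whether or not they come from an honest training run.

### 1.1 Organization

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 explains the ideas. Sections 5, 6 and 7 state the three results, and Section 8 lists open questions. The proofs are in the appendix.

## 2 Related Works

Exact verification of ReLU networks is NP-complete (Katz et al., 2017), and the robust $\ell_1$ radius is hard to approximate (Weng et al., 2018). Efficient certifiers use linear relaxations (Wong and Kolter, 2018), semidefinite programs (Raghunathan et al., 2018), curvature bounds (Singla and Feizi, 2020), or the propagation of zonotopes and polynomial zonotopes (Gehr et al., 2018; Kochdumper et al., 2023). Ours is a propagation method with a different family of sets. Awasthi et al. (2019) connect robustness to polynomial optimization for quadratic classifiers and two-layer networks. Randomized smoothing (Cohen et al., 2019) certifies a smoothed classifier rather than the given one.

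We know of no earlier average-case guarantee that reaches our radius. In our setting, multiplying spectral norms gives a radius that decays as $m^{-1/2}$. Taylor bounds that treat each neuron's remainder separately require $\varepsilon\sqrt d$ to be small, where $\varepsilon$ is the radius, so they stop at $d^{-1/2}$.

Another line of work studies the true robust radius. For random networks at the standard output scale it is about $d^{-1/2}$ (De Palma et al., 2021; Bubeck et al., 2021), and this fragility can survive lazy training (Wang et al., 2022). These papers do not address the cost of certification.

The closest hardness results concern undetectable backdoors. Goldwasser et al. (2022) introduced backdoors planted in the randomness of training, and observed that they obstruct certification. Our lower bound uses that principle. Their white-box constructions have one frozen hidden layer. Bogdanov et al. (2026) plant collisions in deep networks whose first layer is frozen. Choudhary et al. (2026) plant triggers that are undetectable relative to a pretrained network with added Gaussian noise. None of these works locates a threshold radius or gives a matching certifier.

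The exponent $1/4$ also governs tensor PCA (Montanari and Richard, 2014; Hopkins et al., 2015), whose hardness has been derived from hypergraph planted clique (Zhang and Xia, 2018; Brennan and Bresler, 2020). We use tensor unfolding from that literature. Our remainder estimate is related to the hypercontractivity certificates of Barak et al. (2012). The new step is to carry such certificates through a composition of non-polynomial layers.

For training, we use the Gram matrix stability argument and layerwise perturbation bounds of Du et al. (2019). We refine them using entrywise bounds on the backward pass (Liu et al., 2020) and the kernel norm of the labels (Arora et al., 2019). The kernel recursion is that of Daniely et al. (2016).

## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Euclidean, operator and nuclear norms. For matrices, $\otimes$ is the Kronecker product. The vector $\mathbf 1_l$ is a standard basis vector, $\mathbf 1_Q$ is the indicator of a set $Q$, and $Z\sim N(0,1)$.

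Asymptotics are as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. Constants $c,C$ may depend on the activation, the depth and all fixed exponents. We write $u\lesssim v$ if $u\le(\log d)^Cv$.

As is customary in average-case reductions involving Gaussians, algorithms use real arithmetic. They may sample Gaussians, compute singular value decompositions, and evaluate the activation and its derivatives.

### 3.2 Activation Function

Let $\sigma_j=\mathbb E\,\sigma^{(j)}(Z)$.

**Condition 3.1.** The activation $\sigma$ is infinitely differentiable, each derivative of positive order is bounded, and $\mathbb E\,\sigma(Z)^2=1$.

**Condition 3.2.** The activation is not affine, and $\sigma_1\ne0$.

We assume both throughout. After rescaling, softplus, tanh, GELU and SiLU satisfy them. A Lipschitz polynomial is affine, so infinitely many of the Hermite coefficients $\sigma_j$ are nonzero. We set $\hat\sigma(u)=\sum_{j\ge0}\sigma_j^2u^j/j!$.

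### 3.3 Problem Setup

The parameters are $\theta=(W^{(1)},\dots,W^{(H)},a)$, where $W^{(1)}\in\mathbb R^{m\times d}$, the other matrices are $m\times m$, and $a\in\mathbb R^m$. The network is
$$x^{(0)}=x,\qquad x^{(h)}=\frac{\sigma(W^{(h)}x^{(h-1)})}{\sqrt m},\qquad F(\theta,x)=\langle a,x^{(H)}\rangle,\qquad f=\kappa F,$$
where $\kappa\in(0,1]$ is the output scale.

The data are unit vectors $x_1,\dots,x_n$ with labels $y_i\in[-1,1]$. The initialization $\theta_0$ has independent $N(0,1)$ entries. Gradient descent with step size $\eta$ on $\frac12\sum_i(f(\theta,x_i)-y_i)^2$ produces $\theta_1,\theta_2,\dots$. Define
$$K_{ij}=\hat\sigma^{\circ H}(\langle x_i,x_j\rangle),\qquad \lambda=\lambda_{\min}(K),\qquad B=1+\sqrt{y^\top K^{-1}y}+\kappa\sqrt n .$$

**Condition 3.3.** For constants $b\ge1$ and $\mu\ge24b$, we have $n,\,1/\lambda,\,1/\kappa\le d^b$ and $m=\lceil d^\mu\rceil$. The step size satisfies $0<\eta\le c/(\kappa^2n)$ for a small constant $c$.

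For a unit vector $x$ and $0<\varepsilon\le1$, let
$$\mathrm{osc}(\theta,x,\varepsilon)=\sup_{|x'-x|\le\varepsilon}|f(\theta,x')-f(\theta,x)|.$$
The network is *$\varepsilon$-robust at $x$* if $f(\theta,\cdot)$ has no zero within distance $\varepsilon$ of $x$. This holds whenever $\mathrm{osc}(\theta,x,\varepsilon)<|f(\theta,x)|$.

**Definition 3.1.** A *certifier* receives $(\theta,\theta_0,x,\varepsilon)$ and answers "robust" or "unknown". On every input, it may answer "robust" only if $f(\theta,\cdot)$ is $\varepsilon$-robust at $x$.

## 4 Technique Overview

**From trained to initial weights.** The Gram matrix stays positive definite during training, so the weights travel a distance that does not grow with the width. The part of the function added by training can then be certified directly. The difficulty lies in the random function present at initialization.

**The exponent.** Heuristically, the degree-$j$ Taylor coefficient of $F(\theta_0,\cdot)$ is a random tensor. Its maximum on the sphere is about $\sqrt d$, while unfolding it into a square matrix certifies only $d^{j/4}$. Its certified contribution at radius $\varepsilon$ is thus $(\varepsilon d^{1/4})^j$.

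**The remainder.** At radius $d^{-1/4}$ a single preactivation can move by $d^{1/4}$, so adding Taylor terms does not make the error vanish. We stop at an even order $\ell\approx2\mu$. At this order the remainder, viewed as a vector over the neurons, has a certifiably small $\ell_1$ norm.

**Depth.** The next layer applies its nonlinearity to both the polynomial and the remainder. We handle them together by viewing both as linear images of nuclear-norm balls, a class closed under tensor products. We also track a parity. Odd terms give unbalanced matrices, and transposing every second odd factor keeps the imbalance from compounding. Hermite polynomials remove the trace terms that would otherwise inflate the norms.

**Hardness.** We encode a hypergraph in the degree-$k$ Taylor coefficient of the initial network. A random hypergraph gives exactly a Gaussian initialization. A clique gives a nearby input with a huge output, and training moves the weights too little to remove it.

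## 5 Warm Up: Robustness of Trained Networks

**Theorem 5.1.** Assume Condition 3.3. Fix a unit vector $x$ and $\varepsilon\in(0,1]$, and let $e_t=(f(\theta_t,x_i)-y_i)_{i\le n}$. With high probability, for all $t\ge0$,
$$|e_t|\le(1-\eta\kappa^2\lambda/4)^t|e_0|,\qquad |\theta_t-\theta_0|\lesssim B/\kappa,$$
and
$$\mathrm{osc}(\theta_t,x,\varepsilon)\lesssim(\kappa\sqrt d+B)\,\varepsilon+1/d. \tag{1}$$

The term $\kappa\sqrt d$ comes from the initialization and the term $B$ from training. Both can be bounded even when $n\gg d$.

**Example 5.1.** Let $n\le d^b$, $y_i=\pm1$ and $x_i=(y_i\mathbf 1_1+\xi_i)/\sqrt2$. Here the $\xi_i$ are unit vectors orthogonal to $\mathbf 1_1$ with $|\langle\xi_i,\xi_j\rangle|\le d^{-1/3}$ for $i\ne j$, as random vectors are with high probability. Take $\kappa=\max(d,n)^{-1/2}$. Then $\lambda\ge c$ and $\kappa\sqrt d+B\le C$. With the largest permitted step size, every training point has margin $1-o(1)$ after $n\log^2d$ steps.

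## 6 Certification up to Radius $d^{-1/4}$

We first define the sets that the algorithm propagates.

**Definition 6.1.** A *block* of length $p$ is a tuple $A=(A_1,\dots,A_p)$ of real matrices of a common shape. Put
$$\mathcal Z(A)=\big\{(\langle A_l,\Psi\rangle)_{l\le p}:\|\Psi\|_*\le1\big\},\qquad A[w]=\sum_lw_lA_l,$$
$$\mathrm{row}(A)=\Big\|\sum_lA_lA_l^\top\Big\|^{1/2},\qquad \mathrm{col}(A)=\Big\|\sum_lA_l^\top A_l\Big\|^{1/2}.$$

By duality, the maximum of $|\langle w,v\rangle|$ over $v\in\mathcal Z(A)$ is $\|A[w]\|$, which is easy to compute. Let
$$\ell=2\lfloor\mu\rfloor,\qquad \varepsilon_\mu=d^{-\frac{2\mu-1}{4(\ell-1)}} .$$
Then $d^{-1/4-1/(2\mu)}\le\varepsilon_\mu\le d^{-1/4}$, and $\varepsilon_\mu=d^{-1/4}$ when $\mu$ is an integer.

**Theorem 6.1.** There is a deterministic polynomial-time algorithm that maps $(\theta,\theta_0,x,\varepsilon)$ to a number $U\in[0,\infty]$ with the following properties.

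1. On every input, $U\ge\mathrm{osc}(\theta,x,\varepsilon)$.
2. Assume Condition 3.3, and fix a unit vector $x$ and $0<\varepsilon\le\varepsilon_\mu$. With high probability, for all $t$, the output on $(\theta_t,\theta_0,x,\varepsilon)$ satisfies
$$U\lesssim(\kappa\sqrt d+B)\,\varepsilon+1/d .$$

Answering "robust" when $U<|f(\theta,x)|$ gives a certifier. Up to radius $\varepsilon_\mu$, it recovers the bound (1) up to logarithmic factors, at every output scale. The degree of its running time depends on $\mu$ and $H$.

## 7 Hardness of Certification beyond Radius $d^{-1/4}$

**Condition 7.1.** For all fixed $k\ge3$ and $\delta\in(0,1/4)$, no randomized non-uniform polynomial-time algorithm has both of the following properties.

1. It accepts a uniformly random $k$-uniform hypergraph on $N$ vertices with probability that does not tend to zero.
2. It accepts every hypergraph containing a clique on $\lfloor N^{1/2-\delta}\rfloor$ vertices with probability $o(1)$.

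Such an algorithm would detect a planted clique with non-vanishing advantage. Hence Condition 7.1 follows from the hypergraph planted clique conjecture (see Luo and Zhang, 2020; Brennan and Bresler, 2020), in its non-uniform, vanishing-advantage form.

**Theorem 7.1.** Assume Conditions 3.3 and 7.1. For every $\delta\in(0,1/4)$ there is $\mu_0=\mu_0(\sigma,b,\delta)$ such that the following holds when $\mu\ge\mu_0$. Fix a unit vector $x$ and a time $t\le\mathrm{poly}(d)$. Then every polynomial-time certifier answers "unknown" on $(\theta_t,\theta_0,x,d^{-1/4+\delta})$ with high probability.

The theorem concerns the honestly trained network, and it remains true if the certifier also sees the data. Combining the three theorems gives the threshold.

**Corollary 7.1.** Assume Condition 3.3 and $\kappa\sqrt d+B\lesssim1$. Fix $\delta\in(0,1/4)$, a unit vector $x$ and $t\le\mathrm{poly}(d)$, and let $\mu$ be sufficiently large. With high probability, if $|f(\theta_t,x)|\ge1/2$, then:

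- the network is $(\log d)^{-C}$-robust at $x$;
- the certifier of Theorem 6.1 certifies radius $d^{-1/4-\delta}$;
- under Condition 7.1, any given polynomial-time certifier fails at radius $d^{-1/4+\delta}$.

## 8 Conclusion

For wide smooth networks trained by gradient descent, efficient certification has a threshold at radius $d^{-1/4}$, even when the true robust radius is nearly constant. Several questions remain.

1. Can the same radius be certified from the trained weights alone?
2. Our algorithm needs many derivatives of the activation. What is the threshold for ReLU?
3. Our widths are large polynomials. How does the threshold change at moderate widths, or with feature learning?
4. The degree of our running time grows exponentially with the depth. Can this dependence be removed?

# Appendix

Let $L\ge1$ bound the derivatives of $\sigma$ of orders $1,\dots,\ell$. Call $\theta$ *regular* if $|a|$ and all $\|W^{(h)}\|$ are at most $3\sqrt m$. The Gaussian initialization is regular with high probability. For regular $\theta$, each map $x\mapsto x^{(h)}$ is $(3L)^H$-Lipschitz. The rows of the weight matrix under discussion are denoted $w_r$.

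## A Proofs for Section 5

Let $\Lambda(\theta,x)=1+\max_{1\le h\le H}\|\partial F/\partial x^{(h)}\|_\infty$. The first lemma is deterministic.

**Lemma A.1 (Stability).** Let $\theta_0$ be regular, $|x|=1$, $|x'-x|\le\varepsilon\le1$ and $|\theta-\theta_0|\le R\le\sqrt m$. Put $\Lambda=\Lambda(\theta_0,x)$ and $D=\varepsilon+R/\sqrt m$. Then
$$|\nabla_\theta F(\theta,x')|\le C,\qquad |\nabla_\theta F(\theta,x')-\nabla_\theta F(\theta_0,x)|\le C\Lambda D,$$
and
$$\mathrm{osc}(\theta,x,\varepsilon)\le\mathrm{osc}(\theta_0,x,\varepsilon)+C\kappa R\Lambda D. \tag{2}$$

**Lemma A.2 (Initialization).** Fix polynomially many unit vectors. With high probability, at $\theta_0$, all $x,\tilde x$ among them and all $h$ satisfy
$$\big|\langle x^{(h)},\tilde x^{(h)}\rangle-\hat\sigma^{\circ h}(\langle x,\tilde x\rangle)\big|\le\frac{C\log d}{\sqrt m},\qquad \Lambda(\theta_0,x)\le\log d,\qquad |F(\theta_0,x)|\le\log d .$$

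**Proof of Theorem 5.1.** Let $J(\theta)$ be the Jacobian of $(F(\theta,x_i))_{i\le n}$, and write $J_t=J(\theta_t)$. Let $X$ have rows $x_i^{(H)}$, computed at $\theta_0$, and put $G=XX^\top$. Since $X$ is the part of $J_0$ belonging to $a$, Lemma A.2 gives
$$J_0J_0^\top\succeq G\succeq K/2,\qquad |e_0|\le2\sqrt n\log d.$$
On the ball $|\theta-\theta_0|\le d^{4b}$, Lemma A.1 and $\mu\ge24b$ give
$$\|J(\theta)\|\le C\sqrt n,\qquad \|J(\theta)-J_0\|\le\zeta:=d^{-7b}.$$
Choose $c$ in Condition 3.3 so that $\eta\kappa^2\|J\|^2\le1$ on this ball.

*Convergence.* Suppose that up to time $t$ the iterates lie in the ball and the claimed rate holds. Then
$$|\theta_{t+1}-\theta_0|\le C\eta\kappa\sqrt n\sum_{t'\le t}|e_{t'}|\le\frac{4C\sqrt n\,|e_0|}{\kappa\lambda}\le d^{4b}.$$
Hence $e_{t+1}=(I-\eta\kappa^2\bar J_tJ_t^\top)e_t$, where $\bar J_t$ is the average of $J$ over a segment in the ball. We have $\|\bar J_tJ_t^\top-J_0J_0^\top\|\le C\sqrt n\,\zeta\le\lambda/4$. Thus $|e_{t+1}|\le(1-\eta\kappa^2\lambda/4)|e_t|$, which closes the induction.

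*Distance.* Obtain $\theta^*$ from $\theta_0$ by subtracting $X^\top G^{-1}e_0/\kappa$ from $a$. Then $\theta^*$ fits the data exactly. Given the hidden weights, $G^{-1/2}Xa\sim N(0,I_n)$. So with high probability
$$|\theta^*-\theta_0|=\frac{|G^{-1/2}e_0|}{\kappa}\le\frac{\sqrt{2y^\top K^{-1}y}}{\kappa}+\sqrt n\log d\lesssim\frac B\kappa .$$
Since $B\le3d^b$, the point $\theta^*$ lies in the ball. Integrating $J$ from $\theta^*$ to $\theta_t$ gives $|\kappa J_t(\theta_t-\theta^*)-e_t|\le4\kappa\zeta d^{4b}$. Expanding one gradient step therefore gives
$$|\theta_{t+1}-\theta^*|^2\le|\theta_t-\theta^*|^2-\eta|e_t|^2+8\eta\kappa\zeta d^{4b}|e_t| .$$
The last terms sum over $t$ to at most $32\zeta d^{4b}|e_0|/(\kappa\lambda)\le1$. Hence $|\theta_t-\theta_0|\le2|\theta^*-\theta_0|+1\lesssim B/\kappa$.

*Oscillation.* Condition on hidden weights of norm at most $3\sqrt m$. Then $x'\mapsto F(\theta_0,x')-F(\theta_0,x)$ is a centered Gaussian process. Its increments are dominated by those of $(3L)^H\langle\xi,x'-x\rangle$, where $\xi\sim N(0,I_d)$. The Sudakov–Fernique and Markov inequalities give $\mathrm{osc}(\theta_0,x,\varepsilon)\lesssim\kappa\varepsilon\sqrt d$ with high probability. Now apply (2) with $R\lesssim B/\kappa$, and note that $B^2/(\kappa\sqrt m)\le1/d$. ∎

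**Verification of Example 5.1.** Write $\hat\sigma^{\circ H}(u)=\sum_j\gamma_ju^j$, where $\gamma_j\ge\sigma_1^{2(H-1)}\sigma_j^2/j!$. The input Gram matrix is $(yy^\top+\Xi)/2$, where $\Xi$ is the Gram matrix of the $\xi_i$. By the Schur product theorem, $K\succeq\gamma_1yy^\top/2$, so $y^\top K^{-1}y\le2/\gamma_1$. Next fix $j>3b$ with $\sigma_j\ne0$. With $\odot$ denoting the entrywise product,
$$K\succeq\gamma_j2^{-j}\,\Xi^{\odot j}\succeq\gamma_j2^{-j}(1-nd^{-j/3})I\succeq cI.$$
The claim about margins follows from Theorem 5.1. ∎

### A.1 Proofs of Lemmas

**Proof of Lemma A.1.** Let $\Delta$ denote the change in a quantity from $(\theta_0,x)$ to $(\theta,x')$, and put $z^{(h)}=W^{(h)}x^{(h-1)}$. At both points all weight norms are at most $4\sqrt m$. Induction upward through the layers gives
$$|x^{(h)}|\le C,\qquad |\Delta z^{(h)}|\le C\sqrt m\,D,\qquad |\Delta x^{(h)}|\le CD.$$

Put $g^{(h)}=\partial F/\partial x^{(h)}$ and $p^{(h)}=\sigma'(z^{(h)})\odot g^{(h)}/\sqrt m$. Then $g^{(H)}=a$ and $g^{(h-1)}=W^{(h)\top}p^{(h)}$. So $|g^{(h)}|\le C\sqrt m$ and $|p^{(h)}|\le C$ at both points. Moreover,
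$$|\Delta p^{(h)}|\le\frac{L|\Delta g^{(h)}|+L\Lambda|\Delta z^{(h)}|}{\sqrt m},\qquad |\Delta g^{(h-1)}|\le4\sqrt m\,|\Delta p^{(h)}|+CR .$$
Induction downward from $|\Delta g^{(H)}|\le R$ gives $|\Delta p^{(h)}|\le C\Lambda D$. The components of $\nabla_\theta F$ are $p^{(h)}x^{(h-1)\top}$ and $x^{(H)}$, so both gradient bounds follow. For (2), integrate $\nabla_\theta F(\cdot,x')-\nabla_\theta F(\cdot,x)$ along the segment from $\theta_0$ to $\theta$. ∎

**Proof of Lemma A.2.** We induct on $h$. Let $v,\tilde v$ be the features at layer $h-1$. Since $\hat\sigma(1)=1$, their norms are $1+O(\log d/\sqrt m)$. Given them, the next inner product is an average of $m$ independent subexponential variables with mean $\mathbb E\,\sigma(w\cdot v)\sigma(w\cdot\tilde v)$. By Bernstein's inequality, it is within $\log d/\sqrt m$ of this mean, except with probability $d^{-\omega(1)}$.

Normalizing $v,\tilde v$ changes the mean by $O(\log d/\sqrt m)$ and turns it into $\hat\sigma$ of their cosine. The function $\hat\sigma$ is Lipschitz on $[-1,1]$, because $\hat\sigma'(1)=\mathbb E\,\sigma'(Z)^2$. This proves the first claim.

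Given hidden weights of norm at most $3\sqrt m$, the output $F$ and each entry of $\partial F/\partial x^{(h)}$ are centered Gaussians of bounded variance. A union bound proves the other claims. ∎

## B Proofs for Section 6

We use four elementary properties of blocks.

- Transposing every matrix gives a block $A^\top$ with the same set $\mathcal Z$, and exchanges row and col.
- Every $v\in\mathcal Z(A)$ has $|v|\le\mathrm{row}(A)$, since $\|A[w]\|\le|w|\,\mathrm{row}(A)$.
- Multiplying each $A_l$ by its own scalar of modulus at most $C$ multiplies row and col by at most $C$.
- The *merge* of blocks $A^1,\dots,A^j$ has matrices $j\cdot\mathrm{diag}(A^1_l,\dots,A^j_l)$. Its set contains $\mathcal Z(A^1)+\dots+\mathcal Z(A^j)$. Its row and col are $j$ times the respective maxima over the blocks.

**Wick products.** The Hermite tensor of order $i$ is $\mathrm{He}_i(w)=\mathbb E_{w'}(w+\sqrt{-1}\,w')^{\otimes i}$, where $w'$ is standard Gaussian. It is real and symmetric. In one dimension, $u^j=\sum_{i\le j}c_{j,i}\mathrm{He}_i(u)$, where $c_{j,i}\ge0$ and $c_{j,i}=0$ for odd $j-i$. Rescaling gives
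$$(w\cdot v)^j=\sum_{i\le j}c_{j,i}\,|v|^{j-i}\langle\mathrm{He}_i(w),v^{\otimes i}\rangle. \tag{3}$$
The *Wick product* of blocks $A^1,\dots,A^i$ is the matrix polynomial
$$\mathsf H(w)=\sum_{l_1,\dots,l_i}\mathrm{He}_i(w)_{l_1\dots l_i}\;A^1_{l_1}\otimes\dots\otimes A^i_{l_i}.$$

For two blocks $O,E$, let $\mathsf H_{\alpha,\beta}$ be the Wick product of the $\alpha$ alternating blocks $O,O^\top,O,\dots$ followed by $\beta$ copies of $E$. Set $\mathsf H_{0,0}=1$. If $v_O\in\mathcal Z(O)$ and $v_E\in\mathcal Z(E)$, there is a matrix $\Psi_{\alpha,\beta}$ with $\|\Psi_{\alpha,\beta}\|_*\le1$ such that
$$\langle\mathrm{He}_{\alpha+\beta}(w),v_O^{\otimes\alpha}\otimes v_E^{\otimes\beta}\rangle=\langle\mathsf H_{\alpha,\beta}(w),\Psi_{\alpha,\beta}\rangle\quad\text{for all }w. \tag{4}$$
Indeed, take the Kronecker product of the matrices representing $v_O$ and $v_E$, with the same transpositions. The nuclear norm is multiplicative under this product.

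**The algorithm.** All weights in the following recursion are those of $\theta_0$. Start with the column vectors $O^{(0)}=(\varepsilon\mathbf 1_l)_{l\le d}$ and the zero block $E^{(0)}$.

At layer $h$, write $(O,E)=(O^{(h-1)},E^{(h-1)})$, and put $z_r=w_r\cdot x^{(h-1)}$ and $\nu=(3L)^H\varepsilon+\mathrm{row}(O)$. For $1\le j<\ell$ and $\alpha+\beta\le j$, form the block of length $m$ given by
$$N^{j,\alpha,\beta}_r=\frac{\sigma^{(j)}(z_r)}{j!}\,c_{j,\alpha+\beta}\binom{\alpha+\beta}{\alpha}\nu^{j-\alpha-\beta}\,\frac{\mathsf H_{\alpha,\beta}(w_r)}{\sqrt m}. \tag{5}$$
Also compute
$$\rho=\frac{2^\ell L}{\ell!\sqrt m}\sum_{\substack{0\le i\le\ell\\ i\text{ even}}}c_{\ell,i}\,\nu^{\ell-i}\Big(\Big\|\sum_r\mathsf H_{i,0}(w_r)\Big\|+\Big\|\sum_r\mathsf H_{0,i}(w_r)\Big\|\Big). \tag{6}$$
Let $O^{(h)}$ be the merge of the blocks (5) with $\alpha$ odd. Let $E^{(h)}$ be the merge of those with $\alpha$ even and the block $(\rho\,\mathbf 1_r\mathbf 1_r^\top)_{r\le m}$.

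Finally, put $R=|\theta-\theta_0|$. If $\theta_0$ is not regular or $R>\sqrt m$, output $\infty$. Otherwise output
$$U=\kappa\big(\|O^{(H)}[a]\|+\|E^{(H)}[a]\|\big)+C\kappa R\,\Lambda(\theta_0,x)\,(\varepsilon+R/\sqrt m), \tag{7}$$
where $a$ is the output layer of $\theta_0$ and $C$ is the constant in (2).

Each layer creates a bounded number of blocks and increases the matrix dimensions polynomially. So the algorithm runs in polynomial time. Its analysis has three parts.

**Lemma B.1 (Soundness).** If $\theta_0$ is regular and $|x'-x|\le\varepsilon$, then at $\theta_0$ we have $x'^{(h)}-x^{(h)}\in\mathcal Z(O^{(h)})+\mathcal Z(E^{(h)})$ for every $h$.

**Lemma B.2 (Random Wick products).** Let $\mathsf H$ be the Wick product of fixed blocks $A^1,\dots,A^i$ of polynomial size, where $i\ge1$ is constant. Put
$$\Pi_{\rm r}=\prod_j\mathrm{row}(A^j),\qquad \Pi_{\rm c}=\prod_j\mathrm{col}(A^j),\qquad \Pi_*=\prod_j\max\{\mathrm{row}(A^j),\mathrm{col}(A^j)\}.$$
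Let $N_r=\mathsf H(w_r)/\sqrt m$ for independent standard Gaussian vectors $w_1,\dots,w_m$. With probability $1-O(1/\log d)$,
$$\mathrm{row}(N)\lesssim\Pi_{\rm r}+\frac{\Pi_*}{\sqrt m},\qquad \mathrm{col}(N)\lesssim\Pi_{\rm c}+\frac{\Pi_*}{\sqrt m},\qquad \Big\|\sum_rN_r\Big\|\lesssim\Pi_{\rm r}+\Pi_{\rm c}+\frac{\Pi_*}{\sqrt m}.$$

**Lemma B.3 (Size of the blocks).** Let $\theta_0$ be Gaussian and $\varepsilon\le\varepsilon_\mu$. Put $q=d^{1/4}$ and $\tau=\varepsilon q\le1$. With high probability, for every $h$,
$$\mathrm{row}(O^{(h)})\lesssim\tau/q,\qquad \mathrm{col}(O^{(h)})\lesssim\tau q,\qquad \mathrm{row}(E^{(h)}),\ \mathrm{col}(E^{(h)})\lesssim\tau .$$

**Proof of Theorem 6.1.** By Lemma B.1, the first term of (7) is at least $\mathrm{osc}(\theta_0,x,\varepsilon)$. Part 1 then follows from (2).

For part 2, the final blocks are independent of $a$. By Lemmas B.3 and D.1, the first term of (7) is $\lesssim\kappa\tau q=\kappa\varepsilon\sqrt d$ with high probability. By Theorem 5.1 and Lemma A.2, we have $R\le\sqrt m$ and the second term is $\lesssim B\varepsilon+1/d$. ∎

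### B.1 Proofs of Lemmas

**Proof of Lemma B.1.** The set $\mathcal Z(O^{(0)})$ is the Euclidean ball of radius $\varepsilon$, which settles $h=0$.

Suppose $v=x'^{(h-1)}-x^{(h-1)}=v_O+v_E$, with $v_O\in\mathcal Z(O)$ and $v_E\in\mathcal Z(E)$. We have $|v|\le(3L)^H\varepsilon$ and $|v_O|\le\mathrm{row}(O)$. So $v$, $v_O$ and $v_E$ all have norm at most $\nu$. Since $\ell$ is even, Taylor's theorem gives
$$x'^{(h)}_r-x^{(h)}_r=\frac1{\sqrt m}\sum_{j=1}^{\ell-1}\frac{\sigma^{(j)}(z_r)}{j!}(w_r\cdot v)^j+\mathrm{rem}_r,\qquad |\mathrm{rem}_r|\le\frac{L\,(w_r\cdot v)^\ell}{\ell!\sqrt m}.$$

Expand $(w_r\cdot v)^j$ by (3), expand the tensor powers of $v_O+v_E$ using the symmetry of $\mathrm{He}_i$, and apply (4). The term indexed by $(j,\alpha,\beta)$ becomes
$$\big\langle N_r^{j,\alpha,\beta},\ (|v|/\nu)^{j-\alpha-\beta}\,\Psi_{\alpha,\beta}\big\rangle .$$
The second argument does not depend on $r$ and has nuclear norm at most one. As a vector indexed by $r$, this term therefore lies in $\mathcal Z(N^{j,\alpha,\beta})$.

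For the remainder, use $(w\cdot v)^\ell\le2^\ell[(w\cdot v_O)^\ell+(w\cdot v_E)^\ell]$. Apply (3) and (4) to $v_O$ and $v_E$ separately, and sum over $r$. This gives $\|\mathrm{rem}\|_1\le\rho$. Taking $\Psi$ diagonal shows that the set of the block $(\rho\,\mathbf 1_r\mathbf 1_r^\top)_r$ contains the $\ell_1$ ball of radius $\rho$. Merging completes the induction. ∎

**Proof of Lemma B.2.** Write $A_{\mathbf l}=A^1_{l_1}\otimes\dots\otimes A^i_{l_i}$. For a unit vector $u$, apply Lemma D.3 to each coordinate of $\mathsf H(w)^\top u$:
$$\mathbb E|\mathsf H(w)^\top u|^2\le i!\sum_{\mathbf l}|A_{\mathbf l}^\top u|^2=i!\;u^\top\Big(\bigotimes_j\sum_lA^j_lA_l^{j\top}\Big)u\le i!\,\Pi_{\rm r}^2 .$$
Thus $\|\sum_r\mathbb E\,N_rN_r^\top\|\le i!\,\Pi_{\rm r}^2$.

The definition of $\mathrm{He}_i$ gives $\mathsf H(w)=\mathbb E_{w'}\bigotimes_j(A^j[w]+\sqrt{-1}\,A^j[w'])$. Hence
$$\|\mathsf H(w)\|\le\mathbb E_{w'}\prod_j\big(\|A^j[w]\|+\|A^j[w']\|\big).$$
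By Lemma D.1 and the inequalities of Jensen and Hölder, the $L^{\log d}$ norm of $\|\mathsf H(w)\|$ is $\lesssim\Pi_*$. Since $m^{1/\log d}\le C$, it follows that $\mathbb E\max_r\|N_r\|^2\lesssim\Pi_*^2/m$.

Lemma D.2 now gives $\mathbb E\,\mathrm{row}(N)^2\lesssim\Pi_{\rm r}^2+\Pi_*^2/m$. Transposing gives the corresponding bound for col.

The $N_r$ are independent and centered. Symmetrization with an independent standard Gaussian vector $g$, followed by Lemma D.1, gives
$$\mathbb E\Big\|\sum_rN_r\Big\|\le\sqrt{2\pi}\;\mathbb E\|N[g]\|\lesssim\mathbb E\,[\mathrm{row}(N)+\mathrm{col}(N)].$$
Markov's inequality proves all three claims. ∎

**Proof of Lemma B.3.** We have $\mathrm{row}(O^{(0)})=\varepsilon=\tau/q$ and $\mathrm{col}(O^{(0)})=\varepsilon\sqrt d=\tau q$.

Suppose the bounds hold at layer $h-1$, so that $\nu\lesssim\varepsilon$. Condition on the first $h-1$ layers. The blocks $O,E$ are then fixed, while the rows of $W^{(h)}$ are independent standard Gaussians.

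Consider $\mathsf H_{\alpha,\beta}$ with $1\le\alpha+\beta\le\ell$. In both $\Pi_{\rm r}$ and $\Pi_{\rm c}$, the powers of $q$ from each pair $O,O^\top$ cancel. Also $\Pi_*\lesssim\tau q^\alpha$ and $\sqrt m\ge q^\ell$. An odd $\alpha$ is at most $\ell-1$. So, up to logarithmic factors, we have the following upper bounds.

| | $\Pi_{\rm r}$ | $\Pi_{\rm c}$ | $\Pi_*/\sqrt m$ |
|---|---|---|---|
| $\alpha$ odd | $\tau/q$ | $\tau q$ | $\tau/q$ |
| $\alpha$ even | $\tau$ | $\tau$ | $\tau$ |

The scalars multiplying $\mathsf H_{\alpha,\beta}(w_r)/\sqrt m$ in (5) are bounded. Lemma B.2 therefore gives the required estimates for all blocks (5) with $\alpha+\beta\ge1$. If $\alpha=\beta=0$, then row and col are at most $C\nu^j\lesssim\tau$.

In (6), every term with $i\ge2$ is $\lesssim\tau$, by the last bound of Lemma B.2 and the even row of the table. The term with $i=0$ is $\lesssim\sqrt m\,\varepsilon^\ell$. The assumption $\varepsilon\le\varepsilon_\mu$ says that $\varepsilon^{\ell-1}\le q^{1-2\mu}$, so this term is also $\lesssim\varepsilon q=\tau$.

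The remainder block thus has row and col equal to $\rho\lesssim\tau$. Merging costs a constant factor. A union bound over the bounded number of blocks and layers finishes the proof. ∎

## C Proofs for Section 7

Fix $k>(4b+2)/\delta$ with $\sigma_k\ne0$, and take $\mu_0=\max(24b,\,2k+1)$. Put
$$\varepsilon=d^{-1/4+\delta},\qquad s=\lfloor(d-1)^{1/2-\delta}\rfloor,\qquad M=\binom{d-1}{k}.$$
Use coordinates in an orthonormal basis whose last vector is $x$. For a $k$-subset $S\subseteq\{1,\dots,d-1\}$, write $w^S=\prod_{l\in S}w_l$.

**The encoding.** The input is a $k$-uniform hypergraph on $d-1$ vertices and a sign $\chi$. Let $\omega_S=1$ for edges and $\omega_S=-1$ otherwise. Define $g\in\mathbb R^M$ by
$$g_S=\chi\cdot\mathrm{sign}(\sigma_1^{H-1}\sigma_k)\cdot\omega_S|Z_S|,$$
where the $Z_S$ are independent standard Gaussians.

Sample $W^{(1)},\dots,W^{(H)}$ as in the usual initialization. Let $T_1\in\mathbb R^{m\times M}$ have entries $w_r^S/\sqrt m$, where $w_r$ is row $r$ of $W^{(1)}$. For $h\ge2$, let $T_h=W^{(h)}/\sqrt m$. Put $V_h=T_h/\max(3,\|T_h\|)$. With fresh $\xi_h\sim N(0,I_m)$, set
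$$u^{(0)}=g,\qquad u^{(h)}=V_hu^{(h-1)}+(I-V_hV_h^\top)^{1/2}\xi_h,\qquad a=u^{(H)}.$$
The output is $\theta_0=(W^{(1)},\dots,W^{(H)},a)$.

**Lemma C.1.** For a uniformly random hypergraph and either sign $\chi$, the output $\theta_0$ is exactly a standard Gaussian initialization.

**Lemma C.2.** If the hypergraph has a clique of size $s$, there is a unit vector $x'$ with $|x'-x|\le\varepsilon$ such that $\chi F(\theta_0,x')\ge c\,d^{\delta k/2}$ with high probability. This holds uniformly over such hypergraphs.

**Proof of Theorem 7.1.** Suppose a polynomial-time certifier answers "robust" with probability $p_d\not\to0$. We build a test that violates Condition 7.1. The data, $x$ and the training parameters are its non-uniform advice.

Given a hypergraph, choose $\chi$ uniformly, compute $\theta_0$, and run $t$ steps of gradient descent. Accept if all of the following hold:

1. $\theta_0$ is regular and $|\theta_t-\theta_0|\le d^{2b+1}$;
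2. $\chi f(\theta_t,x)<0$;
3. the certifier answers "robust" on $(\theta_t,\theta_0,x,\varepsilon)$.

For a random hypergraph, Lemma C.1 shows that $\theta_0$ is Gaussian and independent of $\chi$. Check 1 passes with high probability by Theorem 5.1. When check 3 passes, $f(\theta_t,x)\ne0$, so check 2 passes with conditional probability $1/2$. The test accepts with probability at least $p_d/2-o(1)$.

Now suppose the hypergraph has a clique of size $s$. If the conclusion of Lemma C.2 and check 1 hold, the gradient bound in Lemma A.1 gives
$$\chi F(\theta_t,x')\ge c\,d^{\delta k/2}-Cd^{2b+1}>0.$$
If check 2 also passes, then $f(\theta_t,\cdot)$ vanishes between $x$ and $x'$, so check 3 must fail. The test therefore accepts with probability $o(1)$. This contradicts Condition 7.1. ∎

### C.1 Proofs of Lemmas

**Proof of Lemma C.1.** The vector $g$ is standard Gaussian and independent of the hidden weights. Condition on those weights. By induction, each $u^{(h)}$ is a centered Gaussian with covariance $V_hV_h^\top+(I-V_hV_h^\top)=I$. So $a$ is standard Gaussian and independent of the hidden weights. ∎

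**Proof of Lemma C.2.** Let $Q$ be the clique, and set
$$x'=\sqrt{1-\varepsilon^2/4}\;x+\frac{\varepsilon}{2\sqrt s}\mathbf 1_Q,\qquad P(w)=\sum_Sg_Sw^S .$$
Then $|x'|=1$ and $|x'-x|\le\varepsilon$. Only subsets of $Q$ contribute to $P(x')$. By the law of large numbers, with high probability
$$\chi\,\mathrm{sign}(\sigma_1^{H-1}\sigma_k)\,P(x')=\Big(\frac{\varepsilon}{2\sqrt s}\Big)^k\sum_{S\subseteq Q}|Z_S|\ge c(\varepsilon\sqrt s)^k\ge c\,d^{\delta k/2}. \tag{8}$$

The monomials $w^S$ are orthonormal and $\mathbb E(w^Sw^{S'})^2\le3^k$. Hence
$$\mathbb E\|T_1^\top T_1-I\|_F^2\le3^kM^2/m=o(1).$$
With high probability, therefore, $V_h=T_h/3$ for all $h$, $|g|\le2\sqrt M$, and $|u^{(h)}|\le C\sqrt m$. Lemma A.2 also gives $|x'^{(h)}|=1+o(1)$.

Put $I_h=\langle u^{(h)},x'^{(h)}\rangle$. Below, $O_P(1)$ denotes a term bounded in probability. The contribution of $\xi_h$ to $I_h$ is conditionally Gaussian with variance at most $|x'^{(h)}|^2$, so it is $O_P(1)$.

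For the first layer,
$$I_1=\frac1{3m}\sum_rP(w_r)\,\sigma(w_r\cdot x')+O_P(1).$$
Given $g$, Gaussian integration by parts shows that each summand has mean $\sigma_kP(x')$. Its variance is at most $C|g|^2\le Cm$, by Cauchy–Schwarz and Lemma D.3. Thus $I_1=\sigma_kP(x')/3+O_P(1)$.

For $h\ge2$, condition on $u=u^{(h-1)}$ and $v=x'^{(h-1)}$, which are independent of $W^{(h)}$. Then
$$I_h=\frac1{3m}\sum_r(w_r\cdot u)\,\sigma(w_r\cdot v)+O_P(1).$$
Each summand has mean $\langle u,v\rangle\,\mathbb E\,\sigma'(|v|Z)$ and variance at most $C|u|^2\le Cm$. Thus $I_h=(\sigma_1/3+o(1))I_{h-1}+O_P(1)$.

It follows that
$$F(\theta_0,x')=I_H=(1+o(1))\,3^{-H}\sigma_1^{H-1}\sigma_k\,P(x')+O_P(1),$$
and (8) completes the proof. ∎

## D Useful Technical Lemmas

The following published results are used above. In the first two, $D$ is the sum of the two matrix dimensions.

**Lemma D.1 (Tropp, 2012).** Let $A$ be a fixed block, let $w$ be standard Gaussian, and put $v=\max\{\mathrm{row}(A),\mathrm{col}(A)\}$. Then $\Pr(\|A[w]\|\ge u)\le D\,e^{-u^2/(2v^2)}$ for $u>0$. Consequently, the $L^p$ norm of $\|A[w]\|$ is at most $Cv\sqrt{p+\log D}$ for $p\ge1$.

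**Lemma D.2 (Tropp, 2016).** Independent positive semidefinite random matrices $X_r$ satisfy
$$\mathbb E\Big\|\sum_rX_r\Big\|\le2\Big\|\sum_r\mathbb EX_r\Big\|+C\log D\cdot\mathbb E\max_r\|X_r\| .$$

**Lemma D.3 (Janson, 1997, Chapters 3 and 5).** Let $w$ be standard Gaussian. For a tensor $T$ of order $i\ge1$, the variable $\langle\mathrm{He}_i(w),T\rangle$ has mean zero and variance at most $i!\,\|T\|_F^2$. For a polynomial $P$ of degree at most $k$, we have $\mathbb E\,P(w)^4\le9^k(\mathbb E\,P(w)^2)^2$.
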